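# Correlation Clustering: Maximizing Agreements beyond Frieze–Jerrum Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of maximizing agreements in an arbitrary weighted graph on $n$ vertices. Swamy gave a 0.7666-approximation algorithm that opens at most 6 clusters, and García-Soriano and Miyauchi recently raised the ratio to 0.7818 using Frieze–Jerrum rounding. We give a randomized polynomial-time algorithm with ratio
$$0.7818+e^{-O(\sqrt{\ln n})}$$
that opens at most 5 clusters. The gain exceeds every inverse polynomial and needs no assumption on the degrees or weights. It also holds over the exact edge-by-edge ratio of the rounding, so it does not come from unstated decimal places. More generally, for every $2\le s\le n$ we gain $e^{-O(\sqrt{\ln s})}$ in time $2^{O(n/s)}\mathrm{poly}(n)$.

The same gains hold for the $k$-clustering variant, for every fixed $k\ge3$. For every $k\ge17$ we also improve the best known constant, from $0.7818$ to $0.7818+\frac1{100k}$. When the number of clusters is unrestricted, our polynomial-time gain tends to zero with $n$. Whether a constant gain is possible there remains open.

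**Applications and Related Work.** Correlation clustering, due to Bansal, Blum and Chawla [2], models the task of grouping objects from inconsistent pairwise judgments of similarity. For maximizing agreements on general graphs, Charikar, Guruswami and Wirth [5] obtained the ratio 0.7664 and Swamy [15] obtained 0.7666. Swamy's guarantee extends to the variant that permits at most $k$ clusters.

The closest work to ours is by García-Soriano and Miyauchi [10]. They certify the ratio 0.7818 for a mixture of two Frieze–Jerrum roundings [8]. They also improve the $k$-clustering ratios for $3\le k\le16$, reaching 0.8151 for $k=3$. Under the Unique Games Conjecture, they show that the best possible constant is the integrality ratio of the semidefinite relaxation, which lies in $[0.7818,0.802]$. Their mixture, optimally weighted, may therefore already give the best constant.

Feige, Karpinski and Langberg [7] followed Gaussian rounding with local moves to improve MAX CUT on graphs of bounded degree; see [12, 3] for sharper bounds. Chang, Ghoshal and Lee [4] did the same for vector solutions of small dimension. On general graphs those bounds give at best an inverse polynomial gain, as does the rank reduction of Frostig and Wang [9] for the positive semidefinite Grothendieck problem.

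**Our Techniques.** We apply Frieze–Jerrum rounding and then one round of local moves. As in [7, 12, 3], we study a vertex near a rounding boundary through the components of its neighbors' vectors orthogonal to its own. With three or more labels, the gain from local moves controls the second moment matrix of these components. So if the gain is at most $\gamma$, the neighbors of a typical vertex are spread over many directions.

We then show that such a configuration needs $\exp(\Omega(\ln^2(1/\gamma)))$ vertices. A random walk remembers its first step for $\Omega(\ln(1/\gamma))$ steps, and each of these steps spreads its distribution by a factor $\gamma^{-\Omega(1)}$. The accounting is a pointwise form of the entropy increment identity of Kaimanovich and Vershik [13]. For the trade-off with running time we add subspace enumeration, a technique from [14, 1].

## 1 Problem Description

As in [15], each edge $e$ of $G=(V,E)$ has weights $w_{\mathsf{in}}(e),w_{\mathsf{out}}(e)\ge0$. A clustering earns the first if the endpoints of $e$ share a cluster, and the second otherwise. We replace $e$ by a $+$ edge of weight $w_{\mathsf{in}}(e)$ and a parallel $-$ edge of weight $w_{\mathsf{out}}(e)$. Every edge now has a sign $\sigma_e=\pm1$ and one weight $w_e$. Scale so that $\sum_e w_e=1$. The weighted degrees $d_v$ then sum to 2.

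At most $k\in\{3,4,\dots\}\cup\{\infty\}$ clusters are allowed, where $k=\infty$ is the unrestricted problem. Let $OPT\le1$ be the optimum. Guarantees are in expectation. As usual, we ignore the exponentially small errors of semidefinite programming and other numerical computations.

### 1.1 A Semidefinite Program.

Put $\eta=\frac1{k-1}$ and $\ell(t)=\frac{t+\eta}{1+\eta}=t+\frac{1-t}{k}$, with $\eta=1/k=0$ when $k=\infty$. For $e=(u,v)$ write $t_e=x_u\cdot x_v$. We use the relaxation of [15]:

$$
\begin{aligned}
\max\quad & Z(x)=\sum_{\sigma_e=+1}w_e\,\ell(t_e)+\sum_{\sigma_e=-1}w_e\,(1-\ell(t_e)) &&\text{(SP)}\\
\text{s.t.}\quad & |x_v|=1,\qquad x_u\cdot x_v\ge-\eta\qquad\text{for all }u,v.
\end{aligned}
$$

A clustering with $q\le k$ clusters gives a feasible solution of the same value: represent the clusters by unit vectors in $\mathbb R^q$ with pairwise inner products $-\eta$.

The *$j$-spokes rounding* of [8] draws independent standard Gaussian vectors $r_1,\dots,r_j$ and gives a unit vector $y$ the label $\arg\max_i r_i\cdot y$. Let $P_j(t)$ be the probability that two vectors with inner product $t$ get the same label. Then $P_j$ is a power series whose coefficient of $t^i$ is the total squared norm of the degree-$i$ Hermite parts of the $j$ label indicators [8, 10]. The coefficients are nonnegative and sum to 1, and $P_j(0)=1/j$.

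A convex combination $p=\sum_{j\le m}\mu_jP_j$, with $m\le k$ finite, *certifies* $\alpha$ if for all $t\in[-\eta,1]$,

$$
S_+(t):=p(t)-\alpha\ell(t)\ge0,\qquad S_-(t):=1-p(t)-\alpha(1-\ell(t))\ge0. \tag{1.1}
$$

We use the following computer-assisted results only to obtain numerical ratios.

FACT 1.1 ([10], Theorems 4.5 and 4.7 and their proofs). *For $k=\infty$, the mixture $p_0=0.364P_4+0.636P_5$ certifies $0.7818$. For each $3\le k\le16$, the ratio of [10] is certified by a mixture with $m\le k$.*

## 2 The Algorithm

Fix $k$ and a mixture $p(t)=\sum_{j\le m}\mu_jP_j(t)=\sum_i a_it^i$ that certifies some $\alpha>2/3$. If $k=\infty$, assume also that $\alpha<1-1/m$. This can always be arranged by increasing $m$ by one, since $\alpha\le1-p(0)\le1-1/m$. All constants below may depend on $k,m,p,\alpha$, but not on the instance.

We solve (SP) and apply the following procedure to the solution $x$.

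**ROUND$(x)$.** For each $j=1,\dots,m$, perform these steps. Return the best of the $m$ resulting clusterings.

1. Label the vertices by $j$-spokes rounding.
2. For each $v$, find the label in $\{1,\dots,j\}$ that is best for $v$ when all other labels are held fixed. Let $\Delta_v\in[0,d_v]$ be the gain from moving $v$ alone to that label, and let $\Delta=\sum_v\Delta_v$.
3. Independently for each $v$, make this move with probability $\Delta/4$.

**Analysis.** We first bound the gain from step 3.

LEMMA 2.1. *Given the labels of step 1, the expected gain in step 3 is at least $\Delta^2/8$.*

*Proof.* Put $h=\Delta/4$. For an edge $e$, let $I_{ab}\in\{0,1\}$ indicate agreement, where $a,b\in\{0,1\}$ record which endpoints move. The expected gain on $e$ is
$$w_e\bigl[h(I_{10}+I_{01}-2I_{00})+h^2(I_{11}-I_{10}-I_{01}+I_{00})\bigr].$$
The sum over all edges is at least $h\Delta-2h^2=\Delta^2/8$. ∎

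Since $P_1=1$ and $1-P_2(-\eta)=\arccos(-\eta)/\pi\le2/3$, some $j\ge3$ has $\mu_j>0$. Fix this $j$. For $g\in\mathbb R^j$, let $\psi(g)$ be $1$ if the largest coordinate of $g$ is the second, $-1$ if it is the first, and $0$ otherwise. Let $\mathbf b=(1,1,0,\dots,0)$. For a standard Gaussian $\zeta\in\mathbb R^j$, put $\zeta^\pm=(\zeta_2\pm\zeta_1)/\sqrt2$ and
$$F(\lambda)=\mathrm E\bigl[\psi(\lambda\mathbf b+\zeta)\,\zeta^-\zeta^+\bigr].$$

LEMMA 2.2. *$F$ is positive. For any $\beta_+>0\ge\beta_-$ there is $\lambda_1>0$ with $F(\beta_+\lambda_1)\ne F(\beta_-\lambda_1)$.*

*Proof.* Let $M=\max_{i\ge3}\zeta_i$, and let $\varphi$ be the standard normal density. The value $\psi(\lambda\mathbf b+\zeta)$ is $\operatorname{sign}(\zeta^-)$ if $\zeta^+>\sqrt2(M-\lambda)-|\zeta^-|$, and is 0 otherwise. Integrating over $\zeta^+$ gives
$$F(\lambda)=\mathrm E\Bigl[|\zeta^-|\,\varphi\bigl(\sqrt2(M-\lambda)-|\zeta^-|\bigr)\Bigr].$$
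Thus $F$ is positive and analytic on $\mathbb R$, and tends to 0 at infinity. Also,
$$\int\lambda F(\lambda)\,d\lambda=\frac{\mathrm E M}{\sqrt\pi}-\frac12\ne0,$$
because $\mathrm EM<0.85$ for $j\le5$ and $\mathrm EM>1$ for $j\ge6$. So $F$ is not even.

If no $\lambda_1$ exists, analyticity gives $F(\lambda)=F(\kappa\lambda)$ on $\mathbb R$, where $\kappa=\beta_-/\beta_+\le0$. We have just excluded $\kappa=-1$. In every other case, iterating with $\kappa$ or $1/\kappa$ shows that $F$ is constant, which is false. ∎

Since $F(0)>0$, the label indicators have a nonzero degree-2 Hermite part. Hence $a_2>0$. In particular $p\ne\ell$, so (1.1) forces $\alpha<1$.

LEMMA 2.3. *There are $\rho\in(0,1)$ and $c>0$ such that, on $[-\eta,1]$,*
$$S_+(t)\ge c(t-\rho)^2,\qquad S_-(t)\ge c(t+\eta)(1-t).$$

*Proof.* For $t<1$ we have
$$\frac{1-p(t)}{1-t}=\sum_{i\ge1}a_i(1+t+\dots+t^{i-1}). \tag{2.1}$$
As shown in [10], each summand is nondecreasing on $[-\frac12,1)$. Indeed, for negative $t$ the terms of $1+2t+3t^2+\cdots$ alternate in sign and do not grow in magnitude. At $t=-\eta$, the quotient is at least $\alpha/(1+\eta)$. The summand with $i=2$ therefore gives $S_-(t)\ge a_2(t+\eta)(1-t)$.

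For $-\eta\le t<0$, the bounds $a_2>0$ and $a_0\ge1/m\ge1/k$ give
$$p(t)>a_0+(1-a_0)t\ge\ell(t). \tag{2.2}$$
So $S_+$ is positive there. It is also positive at 0 and 1, since $\alpha<1$. On $[0,1)$ we have $S_+''\ge2a_2$.

If $S_+$ has a zero $\rho$, then $\rho\in(0,1)$ is a minimum, and $S_+(t)\ge a_2(t-\rho)^2$ on $[0,1]$. Compactness handles $[-\eta,0]$. If $S_+$ has no zero, take $\rho=\frac12$ and use compactness on the whole interval. ∎

Put $t_+=\rho$ and $t_-=-\eta$. We now select one sign: $+$ if $k=\infty$, and the sign of larger total weight if $k$ is finite. Let $t_*$ be the corresponding $t_\pm$, so that $0<|t_*|<1$. We may assume that the selected sign has positive weight. Otherwise $k=\infty$ and all edges are negative, and $m$ spokes already achieve the ratio $1-1/m>\alpha$.

Let $V_0,V_1,\dots$ be the stationary weighted random walk on the edges of the selected sign, ignoring vertices that have no such weight. Write $K$ for its transition matrix and $\nu$ for its stationary distribution. Put $\xi=x_{V_1}-t_*x_{V_0}$. We call $x$ *$\delta$-flat* if
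$$\mathrm E\,\bigl\|\mathrm E[\xi\xi^\top\mid V_0]\bigr\|_{\mathrm{op}}\le\delta .$$

LEMMA 2.4. *There are constants $c_1,\gamma_0>0$ with the following property. If $0<\gamma\le\gamma_0$, $x$ is feasible, and ROUND$(x)$ has expected value at most $\alpha Z(x)+\gamma$, then $x$ is $\gamma^{c_1}$-flat.*

*Proof.* Put $\epsilon=\gamma^{1/3}$ and $\tau=\epsilon^{1/(2j+2)}$. Labels and $\Delta$ refer to the run with our fixed $j$. The best run is at least as good as the $\mu$-weighted average of the runs, so Lemma 2.1 gives
$$\sum_e w_eS_{\sigma_e}(t_e)+\frac{\mu_j}8(\mathrm E\Delta)^2\le\epsilon^3. \tag{2.3}$$
Call an edge *tight* if $|t_e-t_{\sigma_e}|\le\epsilon$, and *collapsed* if it is negative and $t_e\ge1-\epsilon$. By Lemma 2.3, all other edges have total weight $O(\epsilon)$.

*Step 1: the gain from changing label 1 to label 2.* Fix $v$. For a tight edge $e=(u,v)$ of sign $\pm$, let $y_e$ be the unit vector along the component of $x_u$ orthogonal to $x_v$. Then
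$$\tilde x_e=t_\pm x_v+\sqrt{1-t_\pm^2}\;y_e\quad\text{satisfies}\quad|\tilde x_e-x_u|=O(\epsilon). \tag{2.4}$$
Let $g_v=(r_i\cdot x_v)_{i\le j}$ and $\zeta_e=(r_i\cdot y_e)_{i\le j}$. The family $(\zeta_e)_{e\ni v}$ is independent of $g_v$. With $\beta_\pm=t_\pm/\sqrt{1-t_\pm^2}$, define
$$D_v(g)=\sum_{e\ni v\text{ tight}}\sigma_ew_e\,\psi(\beta_{\sigma_e}g+\zeta_e).$$
Let $c_v$ be the weight of the collapsed edges at $v$.

Call an edge $e=(u,v)$ *regular* at $v$ if it is tight and $x_u,\tilde x_e$ get the same label, or if it is collapsed and $x_u,x_v$ get the same label. Let $N_v$ be the weight of the other edges at $v$. Two unit vectors at distance $d$ get different labels with probability $O(d)$, since some hyperplane $(r_i-r_l)^\perp$ must separate them. Hence $\sum_v\mathrm EN_v=O(\sqrt\epsilon)$.

If $v$ has label 1, moving it to label 2 gains at least $D_v(g_v)+c_v-2N_v$. Writing $(\cdot)^+$ for the positive part, we obtain from (2.3)
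$$\sum_v\mathrm E\Bigl[\mathbf 1_{\{v\text{ has label }1\}}\bigl(D_v(g_v)+c_v\bigr)^+\Bigr]\le\mathrm E\Delta+2\sum_v\mathrm EN_v=O(\sqrt\epsilon). \tag{2.5}$$

*Step 2: passing to the boundary.* Let $\lambda\in\{0,\lambda_1\}$, with $\lambda_1$ from Lemma 2.2. The cone $\mathcal K=\{g:g_1=\max_i g_i\}$ contains $\lambda\mathbf b+\mathcal K$. So with probability $\Omega(\tau^j)$, the vertex $v$ has label 1 and $|g_v-\lambda\mathbf b|\le\tau$.

For fixed $g,g'$ we have $\mathrm E|D_v(g)-D_v(g')|=O(d_v|g-g'|)$. This is because a term changes only if a difference of two coordinates of $\zeta_e$ falls in a given interval of length $O(|g-g'|)$. By independence and (2.5),
$$\sum_v\mathrm E\bigl(D_v(\lambda\mathbf b)+c_v\bigr)^+=O\bigl(\tau+\sqrt\epsilon/\tau^j\bigr)=O(\tau).$$
Exchanging the first two coordinates shows that $\mathrm ED_v(\lambda\mathbf b)=0$. Each summand above is therefore at least $c_v$, and at least $\frac12\mathrm E|D_v(\lambda\mathbf b)|$. Using $|D_v|\le d_v$ and Cauchy–Schwarz, we get
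$$\sum_vc_v=O(\tau),\qquad\sum_v\sqrt{\mathrm E\bigl[D_v(\lambda\mathbf b)^2\bigr]}=O(\sqrt\tau). \tag{2.6}$$
In particular, the edges that are not tight have total weight $O(\tau)$.

*Step 3: second moments.* Let $A_v^\pm=\sum w_ey_ey_e^\top$, summed over the tight edges of sign $\pm$ at $v$. Put $r^\pm=(r_2\pm r_1)/\sqrt2$. The entries of the matrix $r^-(r^+)^\top$ are orthonormal random variables. The components of $r^-$ and $r^+$ orthogonal to $y_e$ are centered, and are independent of each other and of $\zeta_e$. So for any $\beta$,
$$\mathrm E\bigl[\psi(\beta\lambda\mathbf b+\zeta_e)\,r^-(r^+)^\top\bigr]=F(\beta\lambda)\,y_ey_e^\top .$$
Bessel's inequality now gives, in the Frobenius norm,
$$\bigl\|F(\beta_+\lambda)A_v^+-F(\beta_-\lambda)A_v^-\bigr\|_{\mathrm F}^2\le\mathrm E\bigl[D_v(\lambda\mathbf b)^2\bigr].$$
By Lemma 2.2, the pairs of coefficients for $\lambda=0$ and $\lambda=\lambda_1$ are linearly independent. Solving for $A_v^\pm$ and using (2.6) yields $\sum_v\|A_v^\pm\|_{\mathrm F}=O(\sqrt\tau)$ for both signs.

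Let $\omega$ be the total weight of the selected sign. By (2.4) and the bound on the edges that are not tight,
$$2\omega\,\mathrm E\bigl\|\mathrm E[\xi\xi^\top\mid V_0]\bigr\|_{\mathrm{op}}=\sum_v\Bigl\|\sum_{e=(u,v)\text{ selected}}w_e(x_u-t_*x_v)(x_u-t_*x_v)^\top\Bigr\|_{\mathrm{op}}=O(\sqrt\tau).$$

*Step 4: $\omega=\Omega(1)$.* For finite $k$ we have $\omega\ge\frac12$. For $k=\infty$, let $Z_-$ be the contribution of the negative edges to $Z(x)$. Then $Z_-\ge1-\omega-O(\tau)$ and $Z(x)\le Z_-+\omega$. By convexity, $1-P_m(t)\ge(1-\frac1m)(1-t)$ on $[0,1]$. The run with $m$ spokes thus shows that
$$\gamma\ge\Bigl(1-\frac1m-\alpha\Bigr)Z_--\omega.$$
For small $\gamma$, this forces $\omega=\Omega(1)$.

Finally, $\sqrt\tau=\gamma^{1/(12(j+1))}$, so we may take $c_1=\frac1{13(m+1)}$. ∎

Fix a rational $t_0\in(0,|t_*|]$. For small $\delta>0$, let $L=\Theta(\ln(1/\delta))$ be the largest integer with $t_0^L\ge\delta^{1/32}$.

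LEMMA 2.5. *If $x$ is $\delta$-flat, then $\Pr\bigl[K^L(V_0,V_L)>\delta^{L/8}\bigr]=O(L\delta^{1/8})$.*

*Proof.* If a random unit vector $y$ is conditionally independent of $V_1$ given $V_0$, flatness gives
$$\mathrm E\bigl[(y\cdot\xi)^2\bigr]\le\delta. \tag{2.7}$$
Apply this to the step from $V_i$ to $V_{i+1}$, with $y=x_{V_0}$. It gives $\mathrm E|x_{V_0}\cdot(x_{V_{i+1}}-t_*x_{V_i})|\le\sqrt\delta$. By induction,
$$\mathrm E\,|x_{V_0}\cdot x_{V_i}-t_*^i|\le\frac{\sqrt\delta}{1-|t_*|}\qquad\text{for all }i. \tag{2.8}$$

Fix $0\le i<L$, and consider the following event for the triple $(V_0,V_1,V_{i+1})$:
$$\mathcal E=\Bigl\{|\xi\cdot x_{V_{i+1}}|\ge\tfrac12|t_*|^i(1-t_*^2)\Bigr\}.$$
By (2.8) and stationarity,
$$\xi\cdot x_{V_{i+1}}=x_{V_1}\cdot x_{V_{i+1}}-t_*\,x_{V_0}\cdot x_{V_{i+1}}$$
has expected distance $O(\sqrt\delta)$ from $t_*^i(1-t_*^2)$. Since $|t_*|^i\ge\delta^{1/32}$, Markov's inequality shows that $\mathcal E$ fails with probability $O(\delta^{1/4})$.

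The triple takes the value $(u,v,w)$ with probability $\nu(u)K(u,v)K^i(v,w)$. Compare this with the law $\nu(u)K(u,v)K^{i+1}(u,w)$. Under the second law, the last two vertices are independent given the first. By (2.7), that law gives $\mathcal E$ probability $O(\delta^{1/4})$. The ratio of the second law to the first is
$$\Lambda_i=\frac{K^{i+1}(V_0,V_{i+1})}{K^i(V_1,V_{i+1})}.$$
Hence $\mathrm E[\Lambda_i\mathbf 1_{\mathcal E}]=O(\delta^{1/4})$, and so $\Pr[\Lambda_i>\delta^{1/8}]=O(\delta^{1/8})$.

Now write
$$K^L(V_0,V_L)=\prod_{i=0}^{L-1}\frac{K^{i+1}(V_{L-i-1},V_L)}{K^i(V_{L-i},V_L)}.$$
By stationarity, factor $i$ has the distribution of $\Lambda_i$. A union bound completes the proof. ∎

THEOREM 2.1. *There is a constant $C$ such that, for every instance on $n\ge2$ vertices and every feasible $x$, ROUND$(x)$ has expected value at least $\bigl(\alpha+e^{-C\sqrt{\ln n}}\bigr)Z(x)$.*

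*Proof.* Put $\gamma=e^{-C\sqrt{\ln n}}$, with $C$ large, and suppose that the claim fails. Since $Z(x)\le1$, Lemma 2.4 shows that $x$ is $\delta$-flat for $\delta=\gamma^{c_1}$. By Lemma 2.5, the event $K^L(V_0,V_L)\le\delta^{L/8}$ has probability at least $\frac12$. Summing over the possible values of $V_L$ shows that its probability is at most $n\delta^{L/8}$. Thus
$$\ln(2n)\ge\frac L8\ln\frac1\delta=\Omega(C^2\ln n),$$
which is false for large $C$. ∎

### 2.1 Improvements.

**A larger gain in more time.** When $\delta$ is larger, flat solutions may exist. We show that they lie near a small subspace that can be computed from the graph, and we exclude them by enumeration. For vector-valued functions on the vertices of the walk, write $\|x\|^2=\sum_v\nu(v)|x_v|^2$. Operators on $L^2(\nu)$ act on such functions coordinatewise.

LEMMA 2.6. *Given the graph and a sufficiently small $\delta$, one can compute in polynomial time a subspace $U\subseteq L^2(\nu)$ of dimension at most $n\,e^{-\Omega(\ln^2(1/\delta))}$ whose orthogonal projector $\Pi$ satisfies $\|x-\Pi x\|=O(L\delta^{1/32})$ for every $\delta$-flat $x$.*

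*Proof.* Put $Q(u,v)=K^L(u,v)$ if both $K^L(u,v)$ and $K^L(v,u)$ are at most $\delta^{L/8}$, and $Q(u,v)=0$ otherwise. By reversibility, $Q$ is self-adjoint on $L^2(\nu)$. Moreover,
$$\operatorname{tr}Q^2=\sum_{u,v}Q(u,v)Q(v,u)\le n\delta^{L/8}.$$
Let $U$ be spanned by the eigenvectors of $Q$ whose eigenvalues have magnitude at least $\frac12\delta^{1/32}$. Then $\dim U\le4n\delta^{L/8-1/16}$, as required.

Let $x$ be $\delta$-flat. Then $\|Kx-t_*x\|^2=\mathrm E\,|\mathrm E[\xi\mid V_0]|^2\le\delta$. Since $K$ is a contraction, $\|K^Lx-t_*^Lx\|\le L\sqrt\delta$. Lemma 2.5 and reversibility give
$$\|(K^L-Q)x\|^2\le\sum_{u,v}\nu(u)\,(K^L-Q)(u,v)=O(L\delta^{1/8}).$$
Hence $\|Qx-t_*^Lx\|=O(L\delta^{1/16})$. Every eigenvalue of $Q$ on $U^\perp$ is at distance at least $\frac12\delta^{1/32}$ from $t_*^L$, and the bound follows. ∎

THEOREM 2.2. *For every $2\le s\le n$, the ratio $\alpha+e^{-O(\sqrt{\ln s})}$ can be achieved with at most $m$ clusters in time $2^{O(n/s)}\mathrm{poly}(n)$.*

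*Proof.* Fix a constant $\theta>0$ with
$$\theta':=3\theta+\sqrt{6\theta}\le\tfrac14\min(|t_*|,1-|t_*|).$$
Put $\gamma=e^{-C\sqrt{\ln s}}$ and $\delta=\gamma^{c_1}$, and take $U$ from Lemma 2.6. Let $q=k$ if $k$ is finite, and $q=\lceil2/\gamma\rceil$ otherwise. For a large enough constant $C$ we have $q\dim U\le n/s$.

Enumerate a $\theta$-net of the unit ball of $U\otimes\mathbb R^q$. A grid gives such a net with $2^{O(n/s)}$ points. For each net point $f$, solve (SP) over vectors $x_v\in\mathbb R^{q+n}$ with the added constraint $\|\Pi x-f\|^2\le\theta^2$. This constraint is linear in the Gram matrix of the $x_v$ and the standard basis of $\mathbb R^q$. Skip the infeasible programs, apply ROUND to the other solutions, and return the best clustering.

Some clustering with at most $q$ clusters has value at least $OPT-\gamma/2$. For $k=\infty$, this follows by merging the optimal clusters into $q$ groups at random. Let $z$ be its vector solution in $\mathbb R^q$. Choose $f$ with $\|\Pi z-f\|\le\theta$, and let $x$ be the solution computed for $f$. Then $Z(x)\ge OPT-\gamma/2$.

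Suppose that $x$ is $\delta$-flat. For large $C$, Lemma 2.6 gives $\|x-\Pi x\|\le\theta$, and so $\|x-\Pi z\|\le3\theta$. Since $\|x\|=\|z\|=1$, we get
$$\|z-\Pi z\|^2=1-\|\Pi z\|^2\le6\theta.$$
Thus $\|x-z\|\le\theta'$. There are two cases.

- If $k=\infty$, then $z_u\cdot z_v\in\{0,1\}$ and $t_*=\rho$. By (2.7) with $y=x_{V_0}$,
$$\min(\rho,1-\rho)\le\mathrm E\,|z_{V_0}\cdot z_{V_1}-\rho|\le\sqrt\delta+2\theta'.$$
- If $k$ is finite, apply (2.7) to each basis vector of $\mathbb R^k$. This gives
$$1-|t_*|\le\bigl(\mathrm E\,|z_{V_1}-t_*z_{V_0}|^2\bigr)^{1/2}\le\sqrt{k\delta}+2\theta'.$$

Both inequalities contradict the choice of $\theta$ when $C$ is large. So $x$ is not $\delta$-flat. By Lemma 2.4, ROUND$(x)$ has expected value greater than $\alpha Z(x)+\gamma\ge(\alpha+\gamma/2)\,OPT$. ∎

**A larger constant for $k$-clustering.** The ratios in [10] for individual values of $k$ stop at $k=16$. A small share of 3-spokes rounding improves on 0.7818 for every larger $k$.

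LEMMA 2.7. *For finite $k\ge17$, the mixture $p=\bigl(1-\frac{2.82}k\bigr)p_0+\frac{2.82}kP_3$ certifies $\alpha=0.7818+\frac1{100k}$.*

*Proof.* We use the closed form from [6, 11],
$$P_3(t)=\frac13+\frac3{4\pi^2}\Bigl(\arccos^2(-t)-\arccos^2(t/2)\Bigr).$$
It gives $P_3(0.57)>0.56872$ and $0.5043<P_3'(0.57)<0.5044$. By convexity, $P_3(t)\ge0.2812+0.5043t$ on $[0,1]$. On this interval, Fact 1.1 now yields
$$
\begin{aligned}
p(t)&\ge0.7818t+\frac{2.82\,(0.2812-0.2775t)}k\\
&\ge0.7818t+\frac{0.7818(1-t)+0.01}k\ \ge\ \alpha\ell(t).
\end{aligned}
$$
For $t<0$, inequality (2.2) applies. Thus $S_+\ge0$.

By the monotonicity of (2.1), it remains to prove $1-p(-\eta)\ge\alpha$. The linear coefficient of $P_j$ is $M_j^2/(j-1)$, where $M_j$ is the expected maximum of $j$ independent standard normals [8]. The standard values $M_3>0.84628$, $M_4>1.02937$ and $M_5>1.16296$ give $a_1\ge0.3435$. Also, $0.2182\le a_0\le0.2182+0.3247/k$. Hence $\sum_{i\ge2}a_i\le0.4383$. Using $\eta=(1+\eta)/k$ and $\eta\le\frac1{16}$, we obtain
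$$p(-\eta)\le0.2182+\frac{0.3247-(1+\eta)(0.3435-0.4383\eta)}k\le0.2182-\frac{0.01}k.\qquad∎$$

Applying Theorems 2.1 and 2.2 to the mixtures of Fact 1.1 and Lemma 2.7 gives our main result.

THEOREM 2.3. *Maximizing agreements on weighted graphs admits a randomized polynomial-time algorithm with ratio $0.7818+e^{-O(\sqrt{\ln n})}$ that opens at most 5 clusters. For each fixed $k\ge3$, the $k$-clustering variant admits the ratio $\alpha_k+e^{-O(\sqrt{\ln n})}$, where $\alpha_k$ is the ratio of [10] for $k\le16$, and $\alpha_k=0.7818+\frac1{100k}$ for $k\ge17$. In every case, for $2\le s\le n$, time $2^{O(n/s)}\mathrm{poly}(n)$ suffices to raise the last term to $e^{-O(\sqrt{\ln s})}$.*

## References

[1] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *JACM*, 62(5), 2015.

[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

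[3] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev, and Y. Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216, 2026.

[4] H.-C. Chang, S. Ghoshal, and E. Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.

[5] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *JCSS*, 71:360–383, 2005.

[6] E. de Klerk, D. Pasechnik, and J. Warners. On approximate graph colouring and MAX-$k$-CUT algorithms based on the $\vartheta$-function. *J. Comb. Optim.*, 8:267–294, 2004.

[7] U. Feige, M. Karpinski, and M. Langberg. Improved approximation of Max-Cut on graphs of bounded degree. *J. Algorithms*, 43:201–219, 2002.

[8] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

[9] R. Frostig and S. I. Wang. A sub-constant improvement in approximating the positive semidefinite Grothendieck problem. arXiv:1408.2270, 2014.

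[10] D. García-Soriano and A. Miyauchi. Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

[11] M. Goemans and D. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *JCSS*, 68:442–470, 2004.

[12] J.-T. Hsieh and P. Kothari. Approximating Max-Cut on bounded degree graphs: Tighter analysis of the FKL algorithm. arXiv:2206.09204, 2022.

[13] V. Kaimanovich and A. Vershik. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*, 11:457–490, 1983.

[14] A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 20:177–206, 2011.

[15] C. Swamy. Correlation clustering: Maximizing agreements via semidefinite programming. *Proc. 15th SODA*, 2004.
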